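# RECOVERY FROM A WARM-UP IN ANCHORED PRIMAL–DUAL LEARNING: A FOUR-THIRDS LAW FOR THE DUAL STEP

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Constrained reinforcement learners are often warmed up with their Lagrange multipliers at zero, and they can collapse when the multipliers are released. An anchor that pulls the policy toward a slow copy of itself has been observed to prevent this after short warm-ups but not after long ones. We ask whether an anchored learner always recovers, and how long recovery takes. We answer both questions for the natural policy gradient flow of every finite constrained Markov decision process whose optimal multipliers are unique, positive, and below their ceiling. For a smoothly decaying dual step $\alpha(t)$, the learner recovers from every warm-up if and only if $\int\alpha^{4/3}\,dt=\infty$. For $\alpha(t)\sim t^{-b}$, recovery from a warm-up of length $W$ takes time $\Theta(W)$ if $b\le1/2$, $\Theta(W^{2b/(3-4b)})$ if $1/2<b<3/4$, and $\exp\Theta(\sqrt W)$ if $b=3/4$. For $3/4<b<1$ a long warm-up is never undone, although the multipliers converge. With one budget we determine the leading constants and the range of warm-ups that cause no collapse. Slowing the copy in proportion to the dual step restores recovery under the usual condition $\int\alpha\,dt=\infty$.

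## 1 INTRODUCTION

Suppose a robot first learns its route and only afterwards receives a battery budget. By then its policy strongly prefers speed. The energy multiplier must stay high for a long time to undo that preference, and it is still high when the policy gives way. The robot then slows down far more than the budget requires.

Anonymous (2027) documents such a collapse in deep multi-agent training and counters it with an anchor, a pull of weight $\zeta$ toward a copy of the policy that tracks it at rate $\tau$. With the anchor, the reported goal rate is about 0.95 for warm-ups of up to 1000 episodes and 0.55 for a warm-up of 3000. The supporting theory is a linear flow with a constant dual step, which is stable for all $\zeta,\tau>0$. That flow omits two features of the method: the policy saturates, and the dual step decays. We restore both and ask what a warm-up costs.

We obtain four results. (1) Recovery from every warm-up is equivalent to $\int\alpha^{4/3}=\infty$, for any number of budgets and any anchor. Upper and lower bounds on the recovery time match on every instance satisfying our assumptions (Table 1). The critical exponent $3/4$ lies inside the Robbins–Monro range $(1/2,1]$. (2) With one budget we find the exact leading constant. When recovery fails, we find the fraction of time the policy spends collapsed. (3) We locate the longest warm-up that causes no collapse. At the schedule $\alpha_0/\sqrt t$ it has order $(\alpha_0\zeta/\tau)^2$. (4) Making $\tau$ proportional to $\alpha(t)$ removes the obstruction.

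Table 1: Recovery time $T$ as $W\to\infty$, for $\alpha(t)=\alpha_0(1+t)^{-b}$ and $\zeta>0$. The time $t_*$, which is proportional to $W$, and the constant $B$ are defined in Section 4.2.

| decay exponent | any number of budgets | one budget |
|---|---|---|
| $0<b<1/2$ | $\Theta(W)$ | $T-t_*\sim B\,t_*^{2b}$ |
| $b=1/2$ | $\Theta(W)$ | $T\sim(1+B/3)^3\,t_*$ |
| $1/2<b<3/4$ | $\Theta(W^{2b/(3-4b)})$ | $T\sim\big((1-4b/3)B\big)^{3/(3-4b)}\,t_*^{2b/(3-4b)}$ |
| $b=3/4$ | $\exp\Theta(\sqrt W)$ | $\log T\sim B\sqrt{t_*}$ |
| $3/4<b\le1$ | $\infty$ | $\infty$ |

## 2 Related Work

Work on last-iterate convergence supplies the stabilizers. Work on slow forgetting describes how a learner is held back by its past. The theory of slowly varying oscillators supplies our main tool.

Last-iterate guarantees for constrained MDPs use optimism or regularization (Moskovitz et al., 2023; Ding et al., 2023), with recent improvements by Lu et al. (2026). Pulls toward a reference policy come from equilibrium learning (Perolat et al., 2021; Sokota et al., 2023). You & Mallada (2021) use trailing copies to stabilize saddle flows, and the Lyapunov function behind our Theorem 4 adapts that idea. Hsieh et al. (2020) give step-size conditions for extragradient when both players share their steps. These are sufficient conditions for convergence. They do not characterize recovery when the ratio of the dual step to the policy step tends to zero, as in the two-timescale design of Borkar (2005).

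Overshoot after an integrator has run against a saturation is known in control as windup (Åström & Rundqwist, 1989). Cai et al. (2024) construct games on which optimistic multiplicative weights is slow because it does not forget. Baelde (2026) studies resonance of primal–dual learning in a moving environment. Our environment is fixed, and our lower bounds need no specially chosen instance.

Regularized learning in zero-sum games conserves an energy (Mertikopoulos et al., 2018; Bailey & Piliouras, 2019). When a parameter drifts slowly, the conserved quantity of an oscillator is its action instead (Arnold, 1989). Exponents in thirds arise for the same reason in Nesterov's flow on the function $|x|$ (Apidopoulos et al., 2018; Attouch et al., 2019). From that line we borrow the position–momentum correction to the energy. In our coordinates the anchor resembles the Hessian-driven damping of Alvarez et al. (2002). What is new here, to our knowledge, is the balance between this damping and the action, and the criterion and recovery times that follow from it.

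## 3 Preliminaries

We consider one agent, or a team with a joint policy, in a finite discounted MDP with a fixed kernel. Let $X$ be its polytope of occupancy measures. With reward vector $r$, a cost matrix $C$ with $J$ rows, and budgets $c\in\mathbb R^J$, the problem is (Altman, 1999)
$$R^*=\max\{\langle r,x\rangle: x\in X,\ Cx\le c\}.$$

**Assumption 1** (binding budgets)**.** *The dual linear program has a unique solution $\lambda^*$, and $\lambda^*\in(0,\bar\lambda)^J$, where $\bar\lambda$ is the multiplier ceiling.*

Let $D$ be the distance from $\lambda^*$ to the boundary of that box. Put $g^*=r-C^\top\lambda^*$ and let $F$ be the face of $X$ maximizing $\langle g^*,\cdot\rangle$. The dual function is polyhedral, with subdifferential $c-CF$ at $\lambda^*$. Uniqueness therefore implies that $CF$ contains a ball of some radius $\delta>0$ around $c$. Fix $x^*\in F$ with $Cx^*=c$. This point is optimal.

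**Policies.** For a table $\theta$ indexed by state–action pairs, let $\pi_\theta$ be the soft-optimal policy for the reward $\theta$ (Neu et al., 2017). With one state this is the softmax of $\theta$. Its occupancy measure is $x(\theta)=\nabla\psi(\theta)$, where
$$\psi(\theta)=\max_{x\in X}\ \langle\theta,x\rangle+\mathcal H(x)$$
and $\mathcal H$ is the discounted policy entropy. The proofs use only that $X$ is a polytope, that $\mathcal H$ is nonnegative and bounded, and that $\nabla\psi$ is Lipschitz. The last property holds because soft action values, the softmax, and the occupancy map are each Lipschitz.

**The anchored flow.** Training starts at time $-W$ from $\theta=\bar\theta=0$. The multiplier is zero until its release at time $0$. With $x=x(\theta)$,
$$\dot\theta=r-C^\top\lambda-\zeta(\theta-\bar\theta),\qquad \dot{\bar\theta}=\tau(\theta-\bar\theta),\qquad \dot\lambda=\alpha(t)\,(Cx-c)\quad(t\ge0).\tag{1}$$
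A coordinate of $\dot\lambda$ is set to zero when it would take $\lambda$ out of $[0,\bar\lambda]^J$. Here $\zeta\ge0$ and $\tau>0$.

Differentiating the soft Bellman equation shows that $\frac{d}{dt}\log\pi_\theta$ is the advantage function of the reward $r-C^\top\lambda-\zeta\log(\pi_\theta/\pi_{\bar\theta})$. So (1) is natural policy gradient with a KL anchor and a parameter-space moving average. Our proofs also cover $X=[-1,1]$ with $\mathcal H=(1-x^2)/2$. That case is the bilinear model of Anonymous (2027, Appendix B.6) with a clipped action and a projected, decaying dual step.

**Assumption 2** (schedule)**.** *The step $\alpha$ is positive, nonincreasing and $C^2$. Its decay rate $h=-\dot\alpha/\alpha$ satisfies $t\,h(t)\to b\in(0,1]$ and $\dot h=O(t^{-2})$. Also $\liminf_{t\to\infty}t\,\alpha(t)>0$.*

This covers $\alpha_0(1+t)^{-b}$ and, for $b<1$, its logarithmic modifications. It implies $\alpha(t)=t^{-b+o(1)}$ and $\alpha(kt)/\alpha(t)\to k^{-b}$.

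**Definition 1** (recovery time)**.** *$T_\varepsilon(W)$ is the least $T\ge0$ such that, at all times $t\ge T$, the reward $\langle r,x(t)\rangle$ is at least $R^*-\varepsilon$ and no budget is exceeded by more than $\varepsilon$. It is $\infty$ if there is no such $T$.*

Throughout, $\varepsilon>0$ is fixed below a threshold that depends only on the instance.

## 4 Results: What a Warm-Up Costs

The anchor enters the results through two numbers,
$$\kappa=\frac{\tau}{\zeta+\tau},\qquad \ell=\frac{\zeta}{\tau(\zeta+\tau)}.$$
It slows the policy by the factor $\kappa$ and makes it look ahead by the time $\ell$; see (5). Assumptions 1 and 2 are in force unless stated otherwise. Appendix A contains the proofs.

### 4.1 The four-thirds integral decides recovery

**Theorem 1** (four-thirds law)**.**

*(a) Let $\zeta>0$ and $\int_0^\infty\alpha^{4/3}=\infty$. For every $W\ge0$ we have $\lambda\to\lambda^*$, $Cx\to c$ and $\langle r,x\rangle\to R^*$. There is a constant $K$ such that, for all large $W$, the time $T=T_\varepsilon(W)$ satisfies*
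$$\int_{W/K}^{T}\alpha^{4/3}\ \ge\ \frac{\alpha(W)^{-2/3}}{K},\qquad \int_{KW}^{\max(T,KW)}\alpha^{4/3}\ \le\ K\alpha(W)^{-2/3}.$$

*(b) If $\zeta=0$ or $\int_0^\infty\alpha^{4/3}<\infty$, then $T_\varepsilon(W)=\infty$ for all large $W$.*

*(c) Let $\int_0^\infty\alpha^{4/3}<\infty$ and $b<1$, and fix a large $W$. Then $|\lambda(t)-\lambda^*|=O(\alpha(t)^{1/3})$. Yet for every $\delta'<\delta$, the fraction of $[0,t]$ on which $|Cx-c|\le\delta'$ tends to zero.*

The exponent has a short informal explanation. Policy and multiplier form an oscillator of mass $1/\alpha$. Because the policy saturates, the potential grows linearly, and on average one third of the energy $E$ is kinetic. Increasing the mass then raises $E$ in proportion to $\alpha^{-1/3}$. The anchor removes energy at a rate of order $\ell\alpha$, however large $E$ is. Hence $\alpha^{1/3}E$ falls at a rate of order $\ell\alpha^{4/3}$.

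### 4.2 One budget gives exact constants

For $J=1$ write $CF=[c-u_-,\,c+u_+]$, and put
$$t_*=\frac{\lambda^*W}{\bar\lambda-\lambda^*}.$$
Up to a bounded error, $t_*$ is how long the multiplier stays at its ceiling after release. A policy at the cheap end of $F$ leaves $u_-$ of the budget unused and loses $\lambda^*u_-$ in reward. We call it *collapsed*.

**Theorem 2** (one budget)**.** *Let $J=1$.*

*(a) Under the hypotheses of Theorem 1(a), as $W\to\infty$,*
$$\ell\,u_+u_-\int_{t_*}^{T_\varepsilon(W)}\alpha^{4/3}\ \sim\ \frac{D^2}{2}\,\alpha(t_*)^{-2/3}.\tag{2}$$

*(b) Under the hypotheses of Theorem 1(c), the distribution of (cost, reward) over the times $[0,t]$ converges to a two-point law. It has mass $u_+/(u_++u_-)$ at the collapsed point $(c-u_-,\,R^*-\lambda^*u_-)$ and the rest at the infeasible point $(c+u_+,\,R^*+\lambda^*u_+)$.*

Evaluating the integrals in Theorems 1 and 2 gives Table 1, with $B=D^2/(2\ell u_+u_-\alpha_0^2)$.

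### 4.3 The ratio $\zeta/\tau$ sets the safe window

The policy needs time of order $1/\kappa=1+\zeta/\tau$ to learn the task, so we consider warm-ups longer than this.

**Theorem 3** (window)**.** *Let $J=1$ and $b<1$. Fix $\zeta>0$ and $M>\lambda^*/(\bar\lambda-\lambda^*)$. Let $\tau\to0$ and $\kappa W\to\infty$, and define the depth of collapse by*
$$\Delta=\max_{0\le t\le MW}\big(R^*-\langle r,x(t)\rangle\big)_+ .$$
*If $\alpha(W)/\kappa\to\infty$, then $\Delta\to0$. If $\alpha(W)/\kappa\to0$, then $\liminf\Delta\ge\lambda^*u_-$.*

For power schedules the window is therefore $\zeta/\tau\ll W\ll(\alpha_0\zeta/\tau)^{1/b}$.

### 4.4 A copy that slows with the dual step always recovers

**Theorem 4** (tied rates)**.** *Let $\zeta>0$. In place of Assumption 2, let $\alpha$ be any positive nonincreasing $C^1$ function with $\alpha\to0$ and $\int_0^\infty\alpha=\infty$. After release, replace $\tau$ in (1) by $\chi\alpha(t)$ for a constant $\chi>0$. Then for every $W\ge0$ we have $\lambda\to\lambda^*$, $Cx\to c$ and $\langle r,x\rangle\to R^*$.*

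This includes the harmonic schedule. It has a price: the copy now moves at speed $O(\alpha)$, so undoing the warm-up requires $\int_0^T\alpha$ to be at least of order $W$.

## 5 Comparison with Reported Experiments

Three observations of Anonymous (2027) agree in direction with these results. First, the anchor tolerates longer warm-ups than plain training, but not the longest one tried (its Table 9). Second, the harmonic dual schedule trains worse than the square-root one, with goal rates 0.499 and 0.697 (its Appendix B.2).

Third, its nine settings of $(\zeta,\tau)$ sort by the ratio $\zeta/\tau$ (its Table 12). Ratios 250 and 500 collapse, with goal rates 0.04 and 0.20. The six settings with ratios from 1000 to 10,000 reach 0.88–0.99. Ratio 20,000 reaches 0.50. This is the two-sided pattern of Section 4.3.

These observations do not test the theorems. We treat a tabular flow with exact gradients, one joint policy, and no entropy bonus in the objective. Sampling noise, slack budgets, competing agents and neural policies are outside our results.

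## 6 Conclusion

An anchor with fixed rates undoes every warm-up exactly when $\int\alpha^{4/3}$ diverges. Among power schedules, $t^{-1/2}$ is the fastest decay that keeps recovery linear in the warm-up, and $t^{-3/4}$ is the fastest that guarantees recovery at all. Faster schedules become safe when the copy slows with the dual step. In practice, settled multipliers should not be read as evidence of recovery, since they can converge while the policy alternates between collapse and violation.

## AI USE STATEMENT

An AI model derived the results and wrote this paper. No experiments were run. The measurements quoted are from Anonymous (2027).

## A PROOFS: THE ACTION OF THE ANCHORED FLOW

We first rewrite (1) as an oscillator. We then bound how fast its action can fall and how fast it must fall. Theorems 1 and 2 follow from these bounds. Theorems 3 and 4 have separate direct proofs.

**Setting and notation.** Norms are Euclidean, and differential identities hold almost everywhere. The letter $K$ denotes constants that may change from line to line. They may depend on the instance and on $\bar\lambda,\zeta,\tau,\alpha$, but not on $W$ or on time. Put
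$$p=\lambda^*-\lambda,\qquad u=Cx-c,\qquad \Gamma=\langle g^*,x^*-x\rangle\ge0 .$$
Then
$$\langle r,x\rangle-R^*=\lambda^*\cdot u-\Gamma.\tag{3}$$
For $t\ge0$, let $n$ be the correction made by the projection. A coordinate of $n$ is nonzero only at the boundary of the box, where its sign is opposite to that of $p$. Hence
$$\dot p=-\alpha u+n,\qquad |\dot p|\le\alpha|u|,\qquad p\cdot n\le-D|n|,\qquad n=0\ \text{ if }|p|<D.\tag{4}$$

Let $\omega=\zeta+\tau$. Define the filtered variable $\hat p$ by $\dot{\hat p}=\omega(p-\hat p)$ and $\hat p(-W)=0$, and put $z=\hat p-p$. The first two equations of (1) are linear with input $g=g^*+C^\top p$. The filtered input is $\hat g=\omega(\theta-\bar\theta)$, and $\dot\theta=\kappa(g+\ell\dot{\hat g})$. Integrating,
$$\theta=mg^*+C^\top q,\qquad m=\kappa\big(W+t+\ell(1-e^{-\omega(W+t)})\big),\qquad q=\kappa\Big(\int_{-W}^tp+\ell\hat p\Big).\tag{5}$$
Since $\dot z=-\omega z-\dot p$ and $\alpha$ decays polynomially, for $t\ge0$ we have
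$$\dot q=\kappa p+\kappa\ell(\dot p+\dot z)=\kappa p+O(\alpha),\qquad |z|+|\dot z|+|\ddot\theta|\le K\alpha,\qquad \kappa\le\dot m\le1.\tag{6}$$

We also use cocoercivity. For a convex function with $L$-Lipschitz gradient, $|\nabla\psi(\theta)-\nabla\psi(\theta')|^2\le L\langle\nabla\psi(\theta)-\nabla\psi(\theta'),\theta-\theta'\rangle$.

### A.1 THE POTENTIAL AND THE ENERGY

For $\theta=mg^*+C^\top q$ define $U(m,q)=\psi(\theta)-\langle\theta,x^*\rangle$. Then $\nabla_qU=u$ and $\partial_mU=-\Gamma$.

**Lemma 1** (shape of the potential)**.** *For $m>0$ the following hold, with constants that do not depend on $\zeta,\tau,\alpha$.*

*(a) $U=u\cdot q-m\Gamma+\mathcal H(x)$ and $U\ge\max_{x'\in F}(Cx'-c)\cdot q\ge\delta|q|$. In particular $u\cdot q\ge\delta|q|-K$ and $U\le K(1+|q|)$.*

*(b) $\operatorname{dist}(x,F)\le K\Gamma$. If $|q|\le m/K$, then $m\Gamma\le K$.*

*(c) As $m\to\infty$, $U(m,\cdot)$ decreases to a coercive convex function $U_\infty$ with Lipschitz gradient. Values and gradients converge locally uniformly. With $U_*=\min U_\infty$ we have $|u|^2\le K(U-U_*)$. On $|q|\le R$ we have $U-U_*\le K_R|u|+o(1)$ as $m\to\infty$.*

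*Proof.* Part (a) is the definition of $\psi$, evaluated at its maximizer and at points of $F$.

For (b), write $x$ as a mixture of vertices. The vertices outside $F$ have total weight at most $K\Gamma$, so some $x'\in F$ has $|x-x'|\le K\Gamma$. Using this $x'$ in (a) gives $m\Gamma\le K+K\Gamma|q|$.

For (c), the functions $U(m,\cdot)$ decrease in $m$, are at least $\delta|q|$, and have uniformly bounded, uniformly Lipschitz gradients. The Arzelà–Ascoli theorem gives the convergence. One gradient step lowers $U(m,\cdot)$ by $|u|^2/K$ and cannot take it below $U_*$. Finally, if $q_*$ minimizes $U_\infty$, convexity gives $U(m,q)\le U(m,q_*)+u\cdot(q-q_*)$. □

Fix $R_0>0$ such that $u\cdot q\ge\delta|q|/2$ whenever $|q|\ge R_0$. Define the potential energy, kinetic energy, total energy and action by
$$V=\frac{U-U_*}{\kappa},\qquad N=\frac{|p|^2}{2\alpha},\qquad E=V+N,\qquad A=\alpha^{1/3}E .$$
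All four are nonnegative. Moreover $|q|\le K(1+E)$ and $|p|^2\le2\alpha^{2/3}A$. By (4) and (6), the terms $u\cdot p$ cancel in $\dot V+\dot N$, leaving
$$\dot E=hN-\frac{\dot m\,\Gamma}{\kappa}+\frac{p\cdot n}{\alpha}+\ell\,u\cdot(\dot p+\dot z).\tag{7}$$

Let $f(q)=q/\sqrt{1+|q|^2}$. Its Jacobian $f'$ is symmetric, with eigenvalues between $(1+|q|^2)^{-3/2}$ and $(1+|q|^2)^{-1/2}$.

**Lemma 2** (the box removes excess energy)**.** *Let $b<1$. Then $\alpha E\le K$ for all $t\ge K(1+W)$. Also $\alpha(t)E(t)\le\alpha(a)E(a)+K$ whenever $t\ge a\ge K$.*

*Proof.* Put $Z=E+D\,p\cdot f(q)/\alpha$, so that $|\alpha Z-\alpha E|\le K$. Since $h/\alpha\to0$, equation (7) gives $\dot E\le-D|n|/\alpha+o(1)$ as $t\to\infty$. By (4), (6) and Lemma 1(a),
$$\frac{d}{dt}\frac{p\cdot f}{\alpha}=\frac{h\,p\cdot f}{\alpha}-u\cdot f+\frac{n\cdot f}{\alpha}+\frac{p^\top f'\dot q}{\alpha}\le o(1)-\delta+\frac{|n|}{\alpha}+\frac{K}{\alpha|q|}.$$
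Also $\alpha Z\le K\alpha|q|+K$. Hence there is a constant $K_1$ such that $\dot Z\le-D\delta/2$ whenever $t\ge K_1$ and $\alpha Z\ge K_1$.

At time $K_1$ we have $Z\le K(1+W)$, so $\alpha Z\le K_1$ occurs by time $K(1+W)$. Because $1/\alpha$ is nondecreasing, any bound $\alpha Z\le K_2$ with $K_2\ge K_1$ persists once it holds after time $K_1$. □

### A.2 THE ACTION BALANCE

Call an interval $[a,a']$ *admissible* if $a\ge t_0$ and $E(t)\le\varepsilon_0t$ on it. The constants $t_0$ and $\varepsilon_0$ are fixed in the next proof. For such an interval put
$$\Omega=\int_a^{a'}\alpha^{4/3},\qquad S=\max_{[a,a']}A,\qquad \Sigma=S+\alpha(a)^{1/3}+\Omega .$$
In this subsection integrals and suprema are over $[a,a']$. The symbol $o(\cdot)$ refers to $a\to\infty$, uniformly in $a'$ and $W$.

For a Lipschitz function $\varphi$ with $|\varphi|\le|p|$, integration by parts gives
$$\Big|\int\alpha^{1/3}\dot\varphi\Big|\le2\alpha(a)^{1/3}\sup|p|\le2\alpha(a)^{1/2}\sqrt{2S\alpha(a)^{1/3}}=o(\Sigma).\tag{8}$$

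**Lemma 3** (action balance)**.** *On every admissible interval,*
$$A(a')-A(a)=-\ell\int\alpha^{4/3}|u|^2-\Pi+\mathrm{Err},$$
*where $\Pi\ge\frac D2\int\alpha^{-2/3}|n|$, and $\Pi=0$ if $n$ vanishes on the interval. The error satisfies*
$$|\mathrm{Err}|\le K\alpha(a)^{1/3}(1+S^{3/2})+K\ell\,\Omega.\tag{9}$$
*If $b<1$, then also $\mathrm{Err}=o(\Sigma)$.*

*Proof.* Recall that $|q|\le K(1+E)$ and $m\ge\kappa t$. Choose $\varepsilon_0$ small and $t_0$ large so that, on admissible intervals, Lemma 1(b) gives $m\Gamma\le K$, and
$$\big|\ell\alpha u-hq/(3\kappa)\big|\le D/2 .$$
Then $\Gamma=O(1/t)$, and Lemma 1(a) gives $u\cdot q/\kappa=V+O(1)$.

Put $Y=p\cdot q/(\kappa\alpha)$. By (4) and (6), and since $2N-V=3N-E$,
$$\dot Y=hY+3N-E+\frac{n\cdot q}{\kappa\alpha}+O(1).$$
Differentiate the corrected action $\tilde A=\alpha^{1/3}(E-hY/3)$ using this identity and (7). The terms $hN$ and $hE/3$ cancel, and we obtain
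$$\dot{\tilde A}=-\ell\alpha^{4/3}|u|^2+\alpha^{-2/3}\,n\cdot\Big(p+\ell\alpha u-\frac{hq}{3\kappa}\Big)+\ell\alpha^{1/3}u\cdot\dot z+\alpha^{1/3}\,O\Big(\frac1t+\frac{|Y|}{t^2}\Big).$$
Define $-\Pi$ as the integral of the second term. It has the stated properties by (4).

For the third term, cocoercivity and (6) give
$$|\dot x|^2\le K\langle\dot x,\dot\theta\rangle=K\frac{d}{dt}\langle x,\dot\theta\rangle+O(\alpha),$$
where $\langle x,\dot\theta\rangle$ is bounded. Hence $\int\alpha^{4/3}|\dot u|^2\le K\alpha(a)\big(\alpha(a)^{1/3}+\Omega\big)$. Integration by parts, the bound $|z|\le K\alpha$, and the Cauchy–Schwarz inequality now give
$$\Big|\int\alpha^{1/3}u\cdot\dot z\Big|\le K\alpha(a)^{4/3}+K\int\alpha^{4/3}|\dot u|\le K\alpha(a)^{1/2}\big(\alpha(a)^{1/3}+\Omega\big).$$

For the last term, put $\rho=|p|/(t\alpha)$. Then $\alpha^{1/3}|Y|/t\le K\rho\,(A+\alpha^{1/3})$, which also bounds $|\tilde A-A|$. Note that $\int\alpha^{1/3}/t\le K\int h\alpha^{1/3}\le K\alpha(a)^{1/3}$. Collecting the errors,
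$$|\mathrm{Err}|\le KS\Big(\sup\rho+\int\frac\rho t\Big)+K\alpha(a)^{1/3}\sup\rho+K\int\frac{\alpha^{1/3}}t+K\ell\,\alpha(a)^{1/2}\big(\alpha(a)^{1/3}+\Omega\big).$$
Assumption 2 gives $\rho\le K|p|\le K\min(1,\alpha^{1/3}\sqrt S)$, which proves (9). If $b<1$, then $1/(t\alpha)\le t^{-(1-b)/2}$ for large $t$. So $\sup\rho+\int\rho/t=o(1)$ and $\int\alpha^{1/3}/t=o(\Omega)$. □

The next lemma shows that a trajectory of high energy spends little time at bounded $q$.

**Lemma 4** (fast crossings)**.** *For each $R$, on admissible intervals,*
$$\int\alpha^{4/3}N\,\mathbf 1\{|q|\le R\}\le K_R\int\alpha^{4/3}|u|+o(\Sigma).$$

*Proof.* By (4), (6) and Young's inequality,
$$\frac d{dt}(p\cdot f)\ge-\alpha|u|+\frac\kappa2\,p^\top f'p-K\alpha^2 .$$
The middle term is nonnegative. It is at least $\kappa(1+R^2)^{-3/2}\alpha N$ when $|q|\le R$. Multiply by $\alpha^{1/3}$, integrate, and apply (8). □

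**Lemma 5** (the action must fall)**.** *Let $\zeta>0$ and $b<1$. For every $e>0$ there is $k_e>0$ such that, on admissible intervals where $E\ge e$,*
$$A(a')\le(1+o(1))A(a)-(\ell k_e-o(1))\,\Omega.\tag{10}$$
*If also $E(a)=e$ and $a$ is large, then $E(a')\le2e$.*

*For $J=1$ one can take $k_e\to u_+u_-$ as $e\to\infty$. For $J=1$, every admissible interval on which $n=0$ also satisfies*
$$\int\alpha^{4/3}u^2\le u_+u_-\,\Omega+o(\Sigma).\tag{11}$$

*Proof.* If $|q|\ge R_0$, then $|u|\ge\delta/2$. Otherwise Lemma 1(c) gives $E\le K|u|+N+o(1)$. At late times, $E\ge e$ therefore implies
$$1\le K_e\big(|u|+N\,\mathbf 1\{|q|\le R_0\}\big).$$
Integrate against $\alpha^{4/3}$ and use Lemma 4 to get $\Omega\le K_e\int\alpha^{4/3}|u|+o(\Sigma)$. Since $K_e|u|\le\frac12+\frac12K_e^2|u|^2$, we obtain $\int\alpha^{4/3}|u|^2\ge k_e\Omega-o(\Sigma)$. As $\alpha(a)^{1/3}\le S/e$, Lemma 3 gives
$$A(a')\le A(a)-\ell k_e\Omega+o(S+\Omega).\tag{12}$$
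Applying (12) up to a time at which $A=S$ shows that $S\le(1+o(1))A(a)$. This proves (10).

Suppose $E(a)=e$. We have $\alpha(a)^{1/3}-\alpha(a')^{1/3}=\frac13\int h\alpha^{1/3}=o(\Omega)$. So (10) gives $A(a')\le2e\,\alpha(a')^{1/3}$ for large $a$.

Now let $J=1$, and write
$$u^2=u_+u_-+(u_+-u_-)\,u-\beta,\qquad \beta=(u_+-u)(u+u_-).$$
By (4) and (8),
$$\int\alpha^{4/3}u=\int\alpha^{1/3}(n-\dot p)=o(\Pi)+o(\Sigma).$$
By Lemma 1(b), $u$ is within $O(1/t)$ of $[-u_-,u_+]$. Hence $\beta\ge-o(1)$, which proves (11).

By Lemma 1(a),
$$u\ge u_+-K/q\quad(q>0),\qquad u\le-u_-+K/|q|\quad(q<0).\tag{13}$$
So $\beta\le K/R+K\,\mathbf 1\{|q|\le R\}$ for large $R$. If $e$ is large in terms of $R$, then $N\ge e/2$ wherever $|q|\le R$. Lemma 4 then gives
$$\int\alpha^{4/3}\beta\le(K/R+K_R/e)\,\Omega+o(\Sigma).$$
The term $o(\Pi)$ is absorbed by $-\Pi$ in Lemma 3. Thus (12) holds with $k_e=u_+u_--K/R-K_R/e$. Take $R$ large and then $e$ large. □

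**Lemma 6** (the action cannot fall faster)**.** *For large $W$, every time $T\ge0$ with $A(T)\le1$ satisfies*
$$T\ge W/K,\qquad \ell\int_{W/K}^T\alpha^{4/3}\ge\alpha(W)^{-2/3}/K .$$

*Proof.* By (5), $|q(t)|\ge\kappa|\lambda^*|W-K(1+t)$. So there is $t_1=W/K$ with $E\ge t_1$ on $[0,t_1]$. On that interval $A\ge t_1\alpha(t_1)^{1/3}>1$, so $T>t_1$.

Fix a small constant $\nu\in(0,D^2/2)$. By Assumption 2 we can choose it so that $\alpha(t_1)E(t_1)>\nu$, and so that $\alpha E\le\nu$ implies $E\le\varepsilon_0t$ for $t\ge t_1$. For large $W$ we have $\alpha(T)E(T)\le\alpha(T)^{2/3}<\nu$.

Let $a_0$ be the last time in $[t_1,T]$ at which $\alpha E=\nu$. Then $[a_0,T]$ is admissible, and $n=0$ on it by (4). Put $A_0=A(a_0)=\nu\alpha(a_0)^{-2/3}$, which tends to infinity with $W$. Let $a$ be the last time in $[a_0,T]$ at which $A=A_0$.

On $[a,T]$ we have $S=A_0$ and $\alpha(a)^{1/3}\sqrt S\le\sqrt\nu$. Lemma 3 with (9) gives
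$$A_0-1\le K\ell\,\Omega+K+K\sqrt\nu\,A_0,$$
where $K$ does not depend on $\nu$. Choose $\nu$ so that also $K\sqrt\nu\le1/2$. Since $A_0\ge\nu\alpha(t_1)^{-2/3}\ge\alpha(W)^{-2/3}/K$, the claim follows. □

### A.3 THE FOUR-THIRDS LAW

*Proof of Theorem 1.* **Lower bound and part (b).** Suppose $T=T_\varepsilon(W)$ is finite. For $t\ge T$, every $u_j\le\varepsilon$, and $\lambda^*\cdot u\ge-\varepsilon$ by (3). As $\lambda^*$ is positive, $|u|\le K\varepsilon$. We take $\varepsilon$ small enough that $K\varepsilon<\delta/2$. Then $|q|<R_0$ from time $T$ on.

For $t\ge T$, equations (4) and (6) give
$$q\big(t+\alpha(t)^{-1/2}\big)-q(t)=\kappa\,p(t)\,\alpha(t)^{-1/2}+O(1).$$
So $N\le K$, and hence $E\le K$, from time $T$ on. For large $W$, the first step in the proof of Lemma 6 then forces $T\ge W/K$, so that $A(T)\le1$.

Lemma 6 now gives the lower bound in (a). Its conclusion is impossible if $\ell=0$. It is also impossible for large $W$ if $\int\alpha^{4/3}<\infty$. This proves (b).

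**Convergence and upper bound in (a).** Divergence of the integral forces $b\le3/4$. Fix $e>0$. By Lemma 2, for a large constant $K$, every interval after $t_1=K(1+W)$ is admissible, and $A(t_1)\le K\alpha(t_1)^{-2/3}$. Enlarge $K$ in terms of $e$ so that Lemma 5 applies with small errors.

Since $A\ge0$, inequality (10) shows that $E\le e$ at some time $t_2\ge t_1$ with
$$\int_{t_1}^{t_2}\alpha^{4/3}\le K_e\,\alpha(t_1)^{-2/3}.$$
By Lemma 5, $E\le2e$ at all later times. Lemma 1 gives $|u|^2\le KE$ and $\Gamma\le K/t$. By (3), a small enough $e$ gives $T_\varepsilon(W)\le t_2$ for large $W$.

For fixed $W$ the number $e$ is arbitrary, so $E\to0$. Hence $p$, $u$ and $\Gamma$ tend to zero.

**Part (c).** By Lemma 2, all late intervals are admissible. On them $\Omega=o(1)$, so Lemma 3 gives $A(a')\le A(a)+o(S+1)$. Taking $a'$ at a maximum of $A$ shows that $A$ is bounded. Thus $|p|=O(\alpha^{1/3})$, and $n=0$ eventually.

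By Lemma 6, $A>1$ at all times $t\ge0$ when $W$ is large. At late times, $N\ge\alpha^{-1/3}/2$ therefore holds wherever $|q|\le R$. Lemma 4 on $[t,2t]$ gives
$$\alpha(2t)\,\operatorname{meas}\{t'\in[t,2t]:|q(t')|\le R\}\le K_R\,t\,\alpha(t)^{4/3}+o(1).$$
Since $t\alpha(t)\to\infty$, this measure is $o(t)$. So the times with $|q|\le R$ have density zero, for every $R$. At all other times $|u|\ge\delta-K/R$ by Lemma 1(a). □

**Remark 1** (the failure is not local)**.** *Let $\zeta>0$ and $b<1$. A run with $E(a)\le R$ at a sufficiently late time $a$ converges, even if $\int\alpha^{4/3}<\infty$. Indeed, Lemmas 2 and 5 keep $E\le2R$. By (10), reaching any smaller level needs only $\Omega=O(\alpha(a)^{1/3})$, which $[a,2a]$ supplies because $a\alpha(a)\to\infty$. A local stability analysis therefore cannot detect the threshold $3/4$.*

### A.4 THE CONSTANTS FOR ONE BUDGET

*Proof of Theorem 2.* **The first swing.** While $q\ge R_0$ we have $u\ge\delta/2$. Since $\int\alpha=\infty$, the multiplier reaches its ceiling within a time bounded independently of $W$, and it stays there. By (5),
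$$q(t)=\kappa\big(\lambda^*W-(\bar\lambda-\lambda^*)t\big)+O(1)$$
until $q$ first equals $R_0$. This happens at a time $t'=t_*+O(1)$, and $\alpha(t')E(t')=(\bar\lambda-\lambda^*)^2/2+o(1)$.

Within a further bounded time $q$ falls below $-R_0$. While it stays there, $\lambda$ decreases at rate at least $\alpha\delta/2$ until it reaches zero. Over times of order $1/\alpha(t_*)=o(t_*)$ the step $\alpha$ is asymptotically constant. Hence $q$ returns to $-R_0$ at a time $t''=t_*+O(1/\alpha(t_*))$. At that time $\dot q\ge0$, so $-K\alpha\le p\le\lambda^*$ and $\alpha E\le(\lambda^*)^2/2+o(1)$.

Since $D=\min(\lambda^*,\bar\lambda-\lambda^*)$, one of $t'$ and $t''$, which we call $t_1$, satisfies
$$A(t_1)\le\big(D^2/2+o(1)\big)\,\alpha(t_*)^{-2/3},\qquad \int_{t_*}^{t_1}\alpha^{4/3}=o(1).$$

**Upper bound in (2).** By Lemma 2, intervals after $t_1$ are admissible. Fix a large $e_1$, and let $t_2\ge t_1$ be the first time at which $E\le e_1$. By (10),
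$$(\ell k_{e_1}-o(1))\int_{t_1}^{t_2}\alpha^{4/3}\le(1+o(1))A(t_1).$$
Now apply (10) from $t_2$ with the small $e$ used for Theorem 1(a). Recovery takes a further integral of at most $K_ee_1\alpha(t_2)^{1/3}=o(1)$. Let $W\to\infty$ and then $e_1\to\infty$.

**Lower bound in (2).** Let $T=T_\varepsilon(W)$. Then $T>t'$, because $u\ge\delta/2$ up to $t'$. Also $A(T)\le1$ as in Section A.3.

Fix any $\nu\in(0,D^2/2)$ and repeat the construction in Lemma 6, starting from $t'$. This is possible because $\alpha(t')E(t')>\nu$, and the resulting interval is admissible because $b<1$. We obtain $[a,T]\subseteq[t',T]$ with $n=0$ and $S=A(a)=A_0\ge\nu\alpha(t')^{-2/3}$. Lemma 3 and (11) give
$$A_0-1\le\ell u_+u_-\,\Omega+o(A_0+\Omega).$$
Let $W\to\infty$ and then $\nu\to D^2/2$. This proves (a).

**Part (b).** By the proof of Theorem 1(c), for every $R$ the times with $|q|>R$ have density one. By (13) and Lemma 1(b), the distribution of $u$ over $[0,t]$ concentrates on $\{-u_-,u_+\}$.

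Eventually $u=-\dot p/\alpha$, so integration by parts gives $\int_0^tu=O(1/\alpha(t))=o(t)$. The limiting mean is therefore zero, which determines the two masses. The rewards follow from (3) and $\Gamma\to0$. □

### A.5 THE WINDOW

*Proof of Theorem 3.* In this proof the constants are also independent of $\tau\le1$. Put $\alpha_W=\alpha(W)$ and $v=\dot{\hat p}$. Then
$$\dot q=\kappa p+\kappa\ell\,v,\qquad \dot v=\omega(\dot p-v),\qquad |v|\le K\alpha,\qquad \kappa\ell\to1/\zeta .$$
Also $m\ge\kappa W\to\infty$. By (5), $q\to\infty$ uniformly on $[0,W/K]$. On any interval $[W/K',MW]$, the step $\alpha$ is within a constant factor of $\alpha_W$.

**Suppose $\kappa=o(\alpha_W)$.** Fix $\eta\in(0,u_-/2)$. By (13) and Lemma 1(c) there are $q_2<q_1$ with $U_\infty'(q_2)=-2\eta$ and $U_\infty'(q_1)=-\eta$.

Assume that $q$ first reaches $q_2$ at a time $t_1\le MW$. Then $t_1\ge W/K$ and $\dot q(t_1)\le0$. Since $|\dot q|\le K\alpha_W$, we have $q<q_1$ on a preceding interval of length $L=1/(K_\eta\alpha_W)=o(W)$. On that interval $u\le-\eta/2$ by Lemma 1(c), so $\dot p\ge0$. There are two cases.

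- If $\lambda(t_1)>0$, then $\dot p\ge\alpha\eta/2$ throughout the interval. So $v(t_1)\ge\eta\alpha_W/K$, and $\dot q(t_1)\ge-K\kappa+\eta\alpha_W/K>0$.
- If $\lambda(t_1)=0$, then $\dot q(t_1)\ge\kappa\lambda^*-Ke^{-\omega L}$. This is positive, because $\kappa\ge1/W$ and $L\ge W^{b/2}$ eventually.

Both cases contradict $\dot q(t_1)\le0$. Hence $q>q_2$ and $u\ge-2\eta-o(1)$ on $[0,MW]$.

By (5), $\theta=m(r-C^\top\tilde\lambda)$, where $\tilde\lambda=\lambda^*-q/m\in[0,\bar\lambda]$ is a weighted average of past multipliers. Comparing $x$ with $x^*$ in the definition of $\psi$ gives
$$R^*-\langle r,x\rangle\le-\tilde\lambda u+K/m\le2\bar\lambda\eta+o(1).$$
As $\eta$ is arbitrary, $\Delta\to0$.

**Suppose $\alpha_W=o(\kappa)$.** As in Section A.4, $q$ first reaches $R_0$ with $\lambda=\bar\lambda$, now at time $t_*+O(1/\kappa)=t_*+o(W)$. For a further time $1/(K\alpha_W)=o(W)$ we have $p\le-(\bar\lambda-\lambda^*)/2$.

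This period ends before $MW$. At its end, (5) gives $q\le K-\kappa/(K\alpha_W)\to-\infty$. By (13) and (3), the reward is then at most $R^*-\lambda^*u_-+o(1)$. □

### A.6 TIED RATES

*Proof of Theorem 4.* By linearity, $\theta=mg^*+C^\top q$ and $\bar\theta=\bar mg^*+C^\top\bar q$. Here $(m,\bar m)$ and $(q,\bar q)$ solve the first two equations of (1) with inputs $1$ and $p$. Since $\tau\to0$ and $\dot p\to0$,
$$m-\bar m\to1/\zeta,\qquad q-\bar q-p/\zeta\to0 .$$
Since $\int\tau=\infty$, both $m$ and $\bar m$ tend to infinity.

Put $\bar x=x(\bar\theta)$ and
$$\mathcal L=\tau\,U(m,q)+\zeta\,U(\bar m,\bar q)+\chi|p|^2/2\ \ge0 .$$
Because $\tau=\chi\alpha$, the terms $u\cdot p$ cancel in its derivative:
$$\dot{\mathcal L}=\dot\tau\,U(m,q)-\tau\Gamma-\zeta\tau\langle x-\bar x,\theta-\bar\theta\rangle+\chi\,p\cdot n .$$
Every term on the right is nonpositive. By Lemma 1(a), $\bar q$ is bounded, and so is $q$. By Lemma 1(b), $\Gamma\to0$. By (4) and cocoercivity,
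$$\int_0^\infty|n|\,dt<\infty,\qquad \int_0^\infty\alpha|x-\bar x|^2\,dt<\infty .$$

Use the clock $\sigma=\int_0^t\alpha$, in which $(\bar q,p)$ is bounded and Lipschitz. Along any sequence $\sigma_i\to\infty$, a subsequence of the shifted paths converges locally uniformly on $[0,\infty)$ to a bounded path $(Q,P)$. Lemma 1(c) and the two finite integrals give
$$Q'=\chi P/\zeta,\qquad P'=-\nabla U_\infty(Q+P/\zeta),\qquad \nabla U_\infty(Q+P/\zeta)=\nabla U_\infty(Q).$$

A differentiable convex function with equal gradients at two points has that gradient on the segment between them. The velocity $Q'$ points along this segment. So the Lipschitz function $\sigma\mapsto\nabla U_\infty(Q(\sigma))$ has right derivative zero and is constant.

Boundedness of $P$ forces this constant to be zero. Then $P$ is constant, and boundedness of $Q$ forces $P=0$. The sequence $\sigma_i$ was arbitrary, so $p\to0$ and $u\to0$. The reward converges by (3). □
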